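# The combinatorial dimension of the soft-margin support vector machine: a sharp 4/3 law

Claude

*Autonomous unpublished manuscript*

**Abstract** Randomized sampling algorithms for the soft-margin support vector machine (SVM) are governed by the combinatorial dimension $\delta$, the largest number of support vectors of any subproblem. We determine how far $\delta$ can exceed the number $s$ of support vectors of the full problem in an $n$-dimensional feature space. Support vectors are counted in a sparsest dual solution. There are four results. (1) We prove $\delta\le 2\lceil\frac43\lfloor s/2\rfloor\rceil+n-1$, and construct data attaining equality for every even $s\ge4$ and every $n\ge2$. (2) When the dimension is part of the input, it is NP-hard to distinguish $\delta\le(1+\zeta)s$ from $\delta\ge(\frac43-\zeta)s$ for any fixed small $\zeta>0$, even if $n+1\le\zeta s$. (3) For a random working set containing a fraction $p<1$ of the data, the best dimension-independent factor in the expected count is $1$ for $p\le\frac12$ and $4p^2/(4p-1)$ for $p>\frac12$. (4) Support vector regression (SVR) obeys no such law: $N$ examples on a line can have $s=2$ and $\delta\ge N-2$.

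**Keywords** Combinatorial dimension · Randomized sampling · Support vector machine · Support vector regression · Braess's paradox

## 1 Introduction

A large SVM can be trained by solving subproblems on random working sets and giving more weight to the examples that their solutions violate. The method goes back to Clarkson [4], and its analysis can be based on the sampling lemma of Gärtner and Welzl [8]. Balcázar et al. [2] applied it to SVM training, treating nonseparable data by a reduction to the separable case. Lu and Roychowdhury [10] gave a parallel version that works directly on the soft-margin and regression problems.

Their algorithm needs the combinatorial dimension $\delta$ as an input, and its working sets have at least $6\delta^2$ elements. For the hard margin, $\delta\le n+1$; see [1] for the possible configurations. For the soft margin, Lu and Roychowdhury remark that no bound on $\delta$ is available before training [10, Sect. 3.2]. They later bound it by the number of support vectors, and recommend the algorithm for problems with sparse solutions [10, Sects. 5 and 7]. However, $\delta$ is a maximum over all subproblems, whereas the sparsity one observes is that of the full problem. The question is how much the number of support vectors can grow when examples are deleted.

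Earlier work addresses a single training set or a limiting distribution. Schölkopf et al. [13] control the number of support vectors through the sum of the multipliers, Steinwart [14] studies its asymptotics, and Campi and Garatti [3] use such counts to certify generalization. We know of no earlier sharp comparison between a soft-margin problem and all its subproblems.

We show that, apart from an additive dimension term, deletion can increase the count by one third and no more. The inequality $\delta\le s$ thus fails by a constant factor already in the plane, while $\frac43s+n+1$ is always a valid parameter. The factor cannot be improved by inspecting the data in polynomial time, unless P = NP.

Two ideas are borrowed. Lemma 3.2 applies the argument behind the hinge-loss mistake bound for the perceptron (see [7, 9]) to SVM multipliers; related estimates occur in leave-one-out analysis [15]. The constant $\frac43$ then arises as it does for Braess's paradox in traffic networks with affine delays [5, 12]. Our hardness proof encodes networks as training sets and follows Roughgarden's use of the disjoint paths problem [11].

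Section 2 fixes notation and Sect. 3 proves the upper bounds. Section 4 describes two constructions, from which Sect. 5 derives the lower bounds. A numerical example appears in Sect. 6, followed by a discussion in Sect. 7 and conclusions in Sect. 8.

## 2 Support vector machine and support vector regression

The training set $\mathcal X$ consists of $N$ examples $(x_i,y_i)$ with $x_i\in\mathbf R^n$. Repetitions are allowed. The regularization factor $\gamma>0$ is the same in all subproblems, and $(t)_+=\max\{t,0\}$.

### 2.1 Support vector machine

Here $y_i=\pm1$. The *margin* of example $i$ under $(w,b)$ is $y_i(w^Tx_i+b)$. For $\mathcal S\subseteq\mathcal X$, the training problem is

$$P(\mathcal S)=\min_{w,b}\ \tfrac12\|w\|^2+L_{\mathcal S}(w,b),\qquad L_{\mathcal S}(w,b)=\gamma\sum_{i\in\mathcal S}\bigl(1-y_i(w^Tx_i+b)\bigr)_+ .\tag{1}$$

Its dual, with sums over $\mathcal S$, is

$$\max\ \sum\alpha_i-\tfrac12\Bigl\|\sum\alpha_iy_ix_i\Bigr\|^2\quad\text{subject to}\quad 0\le\alpha_i\le\gamma,\quad\sum\alpha_iy_i=0.\tag{2}$$

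The optimal vector $w_{\mathcal S}$ is unique. Let $b_{\mathcal S}$ be the optimal bias of least absolute value. A pair $(w,b)$ and a feasible $\alpha$ are both optimal exactly when the Karush–Kuhn–Tucker (KKT) conditions hold: $w=\sum\alpha_iy_ix_i$, with $\alpha_i=\gamma$ at margins below $1$ and $\alpha_i=0$ at margins above $1$.

The *mass* $A(\mathcal S)$ is the sum of the optimal multipliers. By strong duality,

$$A(\mathcal S)=P(\mathcal S)+\tfrac12\|w_{\mathcal S}\|^2=\|w_{\mathcal S}\|^2+L_{\mathcal S}(w_{\mathcal S},b_{\mathcal S}).\tag{3}$$

Thus all optimal $\alpha$ have the same mass. Each class carries half of it.

### 2.2 Support vector regression

Here $y_i\in\mathbf R$, and the loss of an example is $\gamma(|y_i-w^Tx_i-b|-\epsilon)_+$ with $\epsilon>0$. The KKT conditions require $w=\sum\upsilon_ix_i$, $\sum\upsilon_i=0$ and $|\upsilon_i|\le\gamma$. The multiplier $\upsilon_i$ vanishes strictly inside the tube and has absolute value $\gamma$ strictly outside it. When nonzero, it has the sign of the residual $y_i-w^Tx_i-b$.

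## 3 Randomized sampling and the combinatorial dimension

### 3.1 Bases and the sampling lemma

For either problem, let $s(\mathcal S)$ be the smallest support size of an optimal dual solution on $\mathcal S$, and put

$$s=s(\mathcal X),\qquad\delta=\max_{\mathcal S\subseteq\mathcal X}s(\mathcal S).$$

Equivalently, $\delta$ is the largest size of a *basis*, a set all of whose proper subsets have smaller optimal value.

For the SVM, an example outside $\mathcal S$ is a *violator* if adding it changes $(P(\mathcal S),w_{\mathcal S},b_{\mathcal S})$, that is, if its margin is below $1$. An example in $\mathcal S$ is *extreme* if deleting it changes this triple. The support of an optimal $\alpha$ fixes $P(\mathcal S)$ and $w_{\mathcal S}$ and confines $b$ to an interval. Every other example restricts $b$ to a half-line, and at most one of these is needed to fix $b_{\mathcal S}$. Hence there are at most $s(\mathcal S)+1$ extremes.

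Let $v_r$ and $e_r$ be the expected numbers of violators and extremes of a uniform $r$-subset. The sampling lemma [8] states that

$$\frac{v_r}{N-r}=\frac{e_{r+1}}{r+1},\qquad 0\le r<N.\tag{4}$$

### 3.2 Upper bounds for SVM

**Lemma 3.1** *Some optimal $\alpha$ on $\mathcal S$ has at most $n+1$ coordinates strictly between $0$ and $\gamma$. Consequently,*

$$A(\mathcal S)/\gamma\le s(\mathcal S)\le A(\mathcal S)/\gamma+n+1.$$

*Proof* By the KKT conditions, the optimal $\alpha$ form the intersection of a face of the box with the $n+1$ equations $\sum\alpha_iy_i(x_i,1)=(w_{\mathcal S},0)$. Take a vertex of this polytope. At most $n+1$ of its coordinates are off the bounds, and at most $A(\mathcal S)/\gamma$ equal $\gamma$. The lower bound follows from $\alpha_i\le\gamma$. □

**Lemma 3.2** *For every $\mathcal S$, every $(w,b)$ and every $p>\frac14$,*

$$A(\mathcal S)\le L_{\mathcal S}(w,b)+w^Tw_{\mathcal S},\tag{5}$$

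$$\Bigl(1-\frac1{4p}\Bigr)A(\mathcal S)\le L_{\mathcal S}(w,b)+p\|w\|^2.\tag{6}$$

*Inequality (6) is strict unless $w_{\mathcal S}=2pw$.*

*Proof* Let $\mu_i$ be the margins under $(w,b)$, and let $\alpha$ be optimal on $\mathcal S$. Multiply $1\le(1-\mu_i)_++\mu_i$ by $\alpha_i$ and sum. Since $\alpha_i\le\gamma$ and $\sum\alpha_i\mu_i=w^Tw_{\mathcal S}$, we get (5). Next,

$$w^Tw_{\mathcal S}=p\|w\|^2+\frac{\|w_{\mathcal S}\|^2-\|w_{\mathcal S}-2pw\|^2}{4p},$$

and $\|w_{\mathcal S}\|^2\le A(\mathcal S)$ by (3). This gives (6). □

With $p=1$, any trial classifier certifies a bound on $\delta$ before training:

$$\delta\le\frac4{3\gamma}\bigl(\|w\|^2+L_{\mathcal X}(w,b)\bigr)+n+1.\tag{7}$$

At the optimal classifier, the right side is $\frac4{3\gamma}A(\mathcal X)+n+1\le\frac43s+n+1$. The exact bound needs one more observation.

**Theorem 3.3** *If $A(\mathcal X)>0$, then $A(\mathcal S)<\frac43A(\mathcal X)$ for all $\mathcal S\subseteq\mathcal X$. If $w_{\mathcal X}$ and $w_{\mathcal S}$ are linearly dependent, then $A(\mathcal S)\le A(\mathcal X)$. For every training set,*

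$$\delta\le2\Bigl\lceil\frac43\Bigl\lfloor\frac s2\Bigr\rfloor\Bigr\rceil+n-1.\tag{8}$$

*Proof* Let $(w,b)=(w_{\mathcal X},b_{\mathcal X})$. If $w$ and $w_{\mathcal S}$ are independent, then (6) with $p=1$ is strict, and (3) gives $\frac34A(\mathcal S)<A(\mathcal X)$.

Suppose they are dependent. If $w^Tw_{\mathcal S}\le\|w\|^2$, then (5) gives $A(\mathcal S)\le A(\mathcal X)$. Otherwise $w=\lambda w_{\mathcal S}$ with $0<\lambda<1$. Choose a label $y$ with $y(b-\lambda b_{\mathcal S})\le0$. A support vector of $\mathcal S$ with this label has margin at most $1$ under $(w_{\mathcal S},b_{\mathcal S})$, hence at most $\lambda$ under $(w,b)$. Its multiplier in the full problem is therefore $\gamma$. Summing over this class gives $A(\mathcal S)/2\le A(\mathcal X)/2$.

For (8), we may assume $A(\mathcal X)>0$, since otherwise all masses vanish and $\delta=0$. Put $h=\lfloor s/2\rfloor$. One class has at most $h$ support vectors, so $A(\mathcal X)/2\le\gamma h$. In any subproblem, each class then has mass below $\frac43\gamma h$, and so has at most $\lceil4h/3\rceil-1$ multipliers equal to $\gamma$. Lemma 3.1 allows $n+1$ further nonzero multipliers in total. □

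For random working sets, define

$$\kappa(p)=1\quad(0<p\le\tfrac12),\qquad\kappa(p)=\frac{4p^2}{4p-1}\quad(\tfrac12\le p\le1).$$

**Theorem 3.4** *If a random set $\mathcal S$ contains each example with probability at most $p$, then $\mathrm E\,A(\mathcal S)\le\kappa(p)A(\mathcal X)$ and $\mathrm E\,s(\mathcal S)\le\kappa(p)s+n+1$.*

*Proof* We may assume $p\ge\frac12$. Take expectations in (6) at the solution of the full problem. The right side becomes at most $pL_{\mathcal X}+p\|w_{\mathcal X}\|^2=pA(\mathcal X)$. Now apply Lemma 3.1. □

In particular, (4) gives $v_r\le(s+n+2)(N-r)/(r+1)$ whenever $r+1\le N/2$.

### 3.3 An upper bound for SVR

Regression has a counterpart of (7), but it involves a narrower tube.

**Lemma 3.5** *For every $(w,b)$ and $0\le\epsilon_0<\epsilon$, the SVR problem satisfies*

$$\delta\le\frac{\|w\|^2/(4\gamma)+\sum_i(|y_i-w^Tx_i-b|-\epsilon_0)_+}{\epsilon-\epsilon_0}+n+1.$$

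*Proof* Let $(w',b',\upsilon)$ be optimal on $\mathcal S$, and write $d_i=y_i-w^Tx_i-b$. The KKT conditions give

$$\epsilon\sum|\upsilon_i|\le\sum\upsilon_i(y_i-w'^Tx_i-b')=\sum\upsilon_id_i+w'^T(w-w').$$

The right side is at most $\epsilon_0\sum|\upsilon_i|+\gamma\sum(|d_i|-\epsilon_0)_++\frac14\|w\|^2$. The vertex argument of Lemma 3.1 gives $s(\mathcal S)\le\sum|\upsilon_i|/\gamma+n+1$ for a suitable optimal $\upsilon$. □

## 4 Constructions

### 4.1 Three vectors in the plane

Take $\gamma=1$. Dividing all $x_i$ by $\sqrt\gamma$ transfers the construction to any other value.

Choose integers $h,k,j$ and a number $0<\eta<1$ with

$$1\le j<\min\{h,k\},\qquad3k(1+3\eta)<4h.\tag{9}$$

Let $w'$ and $v$ be orthogonal, with $\|w'\|^2=2k(1-\eta)$ and $\|v\|^2=2k\eta$. Put $w=\frac12w'+v$. Define $z_1,z_2,z_3$ in the plane of these vectors by

$$z_2^Tw'=1-\eta,\qquad z_2^Tw=1+\eta,$$

$$2\bigl(jz_1+(k-j)z_2\bigr)=w',\qquad2\bigl(jz_1+(h-j)z_3\bigr)=w.\tag{10}$$

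A *pair of type $z$* consists of the examples $(z,+1)$ and $(-z,-1)$. The training set has $j$ pairs of type $z_1$, $k-j$ of type $z_2$ and $h-j$ of type $z_3$.

**Property 4.1** *The full problem has $2h$ support vectors. After the pairs of type $z_3$ are deleted, there are $2k$. Both dual solutions are unique.*

*Proof* Taking inner products in (10) gives $z_1^Tw'=1-\eta$ and

$$jz_1^Tw=\tfrac12k(1-\eta)-(k-j)(1+\eta)<j,$$

$$(h-j)z_3^Tw=\tfrac34k-j+\eta\bigl(\tfrac94k-j\bigr)<h-j,$$

where the last step uses (9). Under $(w,0)$, types $z_1$ and $z_3$ thus have margin below $1$, and type $z_2$ has margin above $1$. By (10), unit multipliers on types $z_1$ and $z_3$ satisfy the KKT conditions of the full problem.

Under $(w',0)$, types $z_1$ and $z_2$ have margin below $1$. Unit multipliers on them satisfy the KKT conditions of the subproblem. No margin equals $1$, so all multipliers are forced. □

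### 4.2 Training sets from networks

It is convenient to remove the bias first. For a finite multiset $\mathcal Z$ of vectors, consider

$$P_0(\mathcal Z)=\min_w\ \tfrac12\|w\|^2+\sum_{z\in\mathcal Z}(1-z^Tw)_+=\max_{0\le a\le1}\ \sum a_z-\tfrac12\Bigl\|\sum a_zz\Bigr\|^2.\tag{11}$$

Let $A_0(\mathcal Z)$ be the optimal $\sum a_z$. Identity (3) and Lemma 3.2 hold for (11), with the same proofs and $b=0$.

Define the training set $\mathcal X(\mathcal Z)$ to have a positive example at $\sqrt{2/\gamma}\,z$ for each $z\in\mathcal Z$, and $|\mathcal Z|$ negative examples at the origin.

**Property 4.2** *Let $\mathcal S\subseteq\mathcal X(\mathcal Z)$ have positive part $\mathcal Z'$ and $\ell$ negative examples. Then $A(\mathcal S)\le2\gamma A_0(\mathcal Z')$, with equality if $\ell\ge A_0(\mathcal Z')$.*

*Proof* Write the multipliers of the positive examples as $\gamma a_z$. The objective of (2) becomes $2\gamma$ times the dual objective of (11), with the extra constraint $\sum a_z\le\ell$. If $\ell\ge A_0(\mathcal Z')$, an optimum of (11) satisfies this constraint. Otherwise $A(\mathcal S)\le2\gamma\ell<2\gamma A_0(\mathcal Z')$. □

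A *network* is a directed multigraph $(V,E)$ in which each arc $e$ has a capacity $c_e>0$, a reward $\rho_e$ and a load $g_e$. Put $m=|V|+|E|+1$, choose an integer $t\ge\sqrt m$, and let $T=t^2$. The associated multiset $\mathcal Z\subset\mathbf R\times\mathbf R\times\mathbf R^V$ contains:

- $4T$ copies of $(0,1,0)$, called *tokens*;
- for each arc $e=(v,v')$, the vector $z_e=c_e\bigl(tg_e,\,-T\rho_e,\,T(\mathbf 1_v-\mathbf 1_{v'})\bigr)$, where $\mathbf 1_v$ is the unit vector of $v$.

The dimension $n=|V|+2$ does not depend on $t$.

Let $\mathcal Z'\subseteq\mathcal Z$ have arc set $E'$. For $u\in[0,1]$ and potentials $\pi\in[-1,1]^V$, define

$$\operatorname{cost}(u,\pi)=\sum_{e=(v,v')\in E'}c_e(\rho_e-g_eu-\pi_v+\pi_{v'})_+ .$$

A *circulation* on $E'$ is a flow $0\le f_e\le c_e$ that is conserved at every vertex. Its reward is $\sum\rho_ef_e$ and its load is $\sum g_ef_e$.

**Property 4.3**

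*(a) For all such $u,\pi$, we have $A_0(\mathcal Z')\le\frac43\bigl(Tu^2+T\operatorname{cost}(u,\pi)+m\bigr)$.*

*(b) Suppose that $E'$ carries a circulation of reward $\rho\ge0$ and load $u\in[0,1]$, that $\mathcal Z'$ has at least $\rho T$ tokens, and that $\operatorname{cost}(u,\pi)=\rho-u^2$ for some $\pi\in[-1,1]^V$. Then $|A_0(\mathcal Z')-\rho T|\le9t\sqrt m$.*

*Proof* Put $\hat w=(tu,1,\pi)$. Tokens have zero loss at $\hat w$, and the arcs have total loss at most $|E|+T\operatorname{cost}(u,\pi)$. Also $\|\hat w\|^2\le Tu^2+1+|V|$. Part (a) follows from (6) with $p=1$.

For (b), give arc $e$ the multiplier $f_e/c_e$ and spread mass $\rho T$ over the tokens. Then $\sum a_zz=(tu,0,0)$, so $P_0(\mathcal Z')\ge T(\rho-u^2/2)$. The primal objective at $\hat w$ is at most $T(\rho-u^2/2)+m$.

The primal objective is $1$-strongly convex, so its minimizer $w$ satisfies $\|w-\hat w\|\le\sqrt{2m}$. Hence $\bigl|\|w\|-tu\bigr|\le3\sqrt m$. Since $A_0=P_0+\frac12\|w\|^2$,

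$$|A_0(\mathcal Z')-\rho T|\le m+3t\sqrt m+\tfrac92m\le9t\sqrt m.\qquad\square$$

## 5 Proofs of the lower bounds

We first show that (8) is exact.

**Theorem 5.1** *Fix $\gamma>0$.*

*(a) For every $n\ge2$ and even $s\ge4$, some training set in $\mathbf R^n$ has $s$ support vectors and $\delta=2\lceil2s/3\rceil+n-1$. The maximum is reached by deleting two examples, and the dual solution is unique before and after the deletion.*

*(b) For every $\zeta>0$, there are training sets in $[0,1]^2$ with arbitrarily large $s$ and $\delta\ge(\frac43-\zeta)s$.*

*Proof* (a) By scaling, assume $\gamma=1$. Use Sect. 4.1 in a plane of $\mathbf R^n$, with $h=s/2$, $k=\lceil4h/3\rceil-1$ and $j=h-1$. Since $h\le k<4h/3$, condition (9) holds for small $\eta$.

The vectors $w,w'$ are independent. Hence $\{x:x^Tw'=1,\ x^Tw>1\}$ is a nonempty, relatively open subset of a hyperplane that misses the origin. Choose linearly independent $q_1,\dots,q_n$ in it, and add the $n+1$ examples

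$$(q_1,+1),\ \dots,\ (q_n,+1),\ (-q_1,-1).$$

Replace $z_2$ by

$$z_2-\frac{\theta(q_1+\dots+q_n+nq_1)}{2(k-j)},$$

where $0<\theta<1/n$ is small enough to preserve $z_2^Tw'<1<z_2^Tw$.

The new and modified examples have margin above $1$ under $(w,0)$. So the full problem keeps its unique dual solution, with $2h$ support vectors.

Now delete the single pair of type $z_3$. Give multiplier $1$ to types $z_1$ and $z_2$, multiplier $\theta$ to each $q_i$, and multiplier $n\theta$ to $-q_1$. The KKT conditions hold at $(w',0)$. The unit multipliers are forced by their margins. The others are then forced as well, because $(q_1,1),\dots,(q_n,1),(-q_1,1)$ are linearly independent. This subproblem has $2k+n+1$ support vectors, which is the right side of (8).

(b) Use Sect. 4.1 with $\eta$ small and fixed, $j=\lfloor k/2\rfloor$, $h=\lfloor\frac34k(1+3\eta)\rfloor+1$ and $k\to\infty$. Then

$$\delta/s\ge k/h\to\frac4{3(1+3\eta)}.$$

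The numbers $j$, $k-j$ and $h-j$ are all of order $k$. By (10), each $z_i$ therefore has bounded inner products with $w'$ and $v$. These two vectors are orthogonal and have length of order $\sqrt k$, so $\|z_i\|\to0$. After scaling by $1/\sqrt\gamma$ and translating by $(\frac12,\frac12)$, the data lie in $[0,1]^2$ for large $k$. Translation does not change (2). □

Convex quadratic programming yields, in polynomial time, the estimate $\hat\delta=\frac4{3\gamma}A(\mathcal X)+n+1$. It satisfies $\delta\le\hat\delta\le\frac43\delta+n+1$. The next theorem shows that no polynomial-time estimate achieves a smaller factor, unless P = NP.

**Theorem 5.2** *For every fixed $0<\zeta<\frac16$, with the dimension part of the input, it is NP-hard to distinguish training sets with $\delta\le(1+\zeta)s$ from those with $\delta\ge(\frac43-\zeta)s$. This holds for $\gamma=2$, polynomially bounded integer coordinates and $n+1\le\zeta s$.*

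*Proof* The following problem is NP-complete [6]: given a directed graph with distinct vertices $i_1,i_2,o_1,o_2$, decide whether it has vertex-disjoint paths from $i_1$ to $o_1$ and from $i_2$ to $o_2$. Adding the arc $(i_1,o_2)$ does not change the answer, so assume it is present.

Give every arc of the graph capacity $1$, reward $0$ and load $0$. Add two vertices $\sigma,\tau$ and five arcs:

| Arc | Capacity | Reward | Load |
|---|---|---|---|
| $(\tau,\sigma)$ | $1$ | $3/4$ | $1/2$ |
| $(\sigma,i_1)$ and $(o_2,\tau)$ | $1$ | $0$ | $0$ |
| $(\sigma,i_2)$ and $(o_1,\tau)$ | $1/2$ | $1/4$ | $1/2$ |

Form $\mathcal Z$ as in Sect. 4.2, and write $\Delta=9t\sqrt m$. A simple cycle through $(\tau,\sigma)$ has *type* $(j,k)$ if it uses $(\sigma,i_j)$ and $(o_k,\tau)$.

*Subsets with a cycle of type $(1,2)$.* A unit flow on this cycle has reward $\frac34$ and load $\frac12$. At $u=\frac12$ and $\pi=0$, only $(\tau,\sigma)$ contributes to the cost, which equals $\frac12=\frac34-u^2$. If the subset $\mathcal Z'$ also has at least $\frac34T$ tokens, Property 4.3(b) gives

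$$|A_0(\mathcal Z')-\tfrac34T|\le\Delta.\tag{12}$$

This applies in particular to $\mathcal Z$ itself.

*Disjoint paths exist.* Keep the two paths, the five added arcs and all tokens. Send flow $\frac12$ around each of the cycles of types $(1,1)$ and $(2,2)$. The reward and the load are both $1$. Set $\pi=\frac14$ on $\tau$ and on the second path, and $\pi=0$ elsewhere. Then $\operatorname{cost}(1,\pi)=0$, so $A_0(\mathcal Z')\ge T-\Delta$ by Property 4.3(b).

*Disjoint paths do not exist.* We claim that $A_0(\mathcal Z')\le\frac34T+\Delta$ for every $\mathcal Z'$. With fewer than $\frac34T$ tokens, this follows from $A_0(\mathcal Z')\le|\mathcal Z'|$. By (12), it remains to consider subsets with no cycle of type $(1,2)$.

Such a subset cannot have cycles of both types $(1,1)$ and $(2,2)$. Their paths in the original graph would meet, producing a cycle of type $(1,2)$. Hence all cycles through $(\tau,\sigma)$ share one arc $e^*\in\{(\sigma,i_2),(o_1,\tau)\}$, which has capacity $\frac12$.

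Take $u=\frac12$. If $(\tau,\sigma)$ is absent, then $\pi=0$ has cost $0$. Otherwise, let $U$ be the set of vertices reachable from $\sigma$ in $E'\setminus\{e^*\}$, so that $\tau\notin U$. Set $\pi=0$ on $U$ and $\pi=\frac12$ elsewhere. Only $e^*$ can contribute to the cost, and it contributes at most $\frac14$. In both cases Property 4.3(a) gives

$$A_0(\mathcal Z')\le\tfrac23T+\tfrac43m\le\tfrac34T+\Delta,$$

which proves the claim.

Finally, pass to $\mathcal X(\mathcal Z)$ with $\gamma=2$, and put $\Delta'=2\Delta+n+1$. Property 4.2 and Lemma 3.1 give $|s-\frac32T|\le\Delta'$. They also give $\delta\ge2T-\Delta'$ if disjoint paths exist, and $\delta\le\frac32T+\Delta'$ if they do not.

Since $\Delta'/T=O(\sqrt m/t)$, a sufficiently large $t=O(\sqrt m/\zeta)$ yields all the stated inequalities. If $t$ is divisible by $4$, the coordinates are integers. Their magnitudes and the number of examples are $O(T)$. □

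Next we show that the whole curve $\kappa(p)$ in Theorem 3.4 is sharp.

**Theorem 5.3** *Fix $\gamma>0$, $0<p<1$ and $\zeta>0$. Let $\mathcal S$ retain each example independently with probability $p$, or let it be a uniform subset of size $\lfloor pN\rfloor$. There is a training set with $n+1\le\zeta s$ and $\mathrm E\,s(\mathcal S)\ge(\kappa(p)-\zeta)s$.*

*Proof* In both models, Chebyshev's inequality shows that the retained fraction of a prescribed group tends to $p$ in probability as the group grows.

For $p\le\frac12$, let $\mathcal Z$ consist of $\lceil2T/p\rceil$ copies of $1/t\in\mathbf R$, where $T=t^2$. Every subset with at least $T$ copies has $A_0=T$. With probability tending to $1$, a sample of $\mathcal X(\mathcal Z)$ keeps at least $T$ examples of each class. Property 4.2 and Lemma 3.1 then give $s(\mathcal S)\ge2T$, while $2T\le s\le2T+2$.

For $p>\frac12$, fix $q\in(\frac12,p)$ and an integer $J\ge2$. Build a network from three groups of arcs:

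- $J$ parallel *return arcs* $(\tau,\sigma)$, with capacity $1/(qJ)$ and zero reward and load;
- $J$ parallel *direct arcs* $(\sigma,\tau)$, with capacity, reward and load all equal to $1$;
- a path of $J$ arcs from $\sigma$ to $\tau$, each of capacity $1/q$. Its first arc has reward $1-1/(4q)$ and load $\frac12$. The other arcs have zero reward and load.

In the full network, send flow $1/q$ along the path and back through the return arcs. The reward is $\rho=1/\kappa(q)$ and the load is $u=1/(2q)$. Set $\pi_\sigma=1-u$ and all other potentials to $0$. Only the return arcs contribute to the cost, which is $(1-u)/q=\rho-u^2$. Properties 4.2 and 4.3(b), with Lemma 3.1, give

$$s=2T/\kappa(q)+o(T)\qquad(t\to\infty,\ J\text{ fixed}).$$

For large $J$ and $t$, the following holds with probability arbitrarily close to $1$. The sample keeps at least $qJ$ return arcs, one direct arc, $T$ tokens and $2T$ negative examples, and it loses an arc of the path.

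On this event, send a unit flow through a direct arc and back. Its reward and load are $1$. Set $\pi=-\frac12$ on the interior path vertices preceding the first missing arc, and $\pi=0$ elsewhere. Then $\operatorname{cost}(1,\pi)=0$, and the same three results give $s(\mathcal S)\ge2T-o(T)$.

Choose $q$ close to $p$, then $J$ large, and then $t$ large. □

Regression behaves differently.

**Theorem 5.4** *For all $\gamma,\epsilon>0$ and every even $N\ge4$, there is an SVR problem in dimension one, with exactly linear targets, such that $s=2$ and $\delta\ge N-2$. Moreover, the coefficient $\frac14$ in Lemma 3.5 cannot be decreased.*

*Proof* Write $N=2k+2$. Choose $a>0$ with $2k\gamma a^2<\epsilon$, and put $R=\epsilon/(\gamma a)>2a$. Place $k$ examples at each of $\pm a$ and one at each of $\pm R$. All targets are $y=2\epsilon x/a$.

For the full problem, take $b=0$ and $w=2\epsilon/a-\epsilon/R$. The outer residuals are $\pm\epsilon$. The inner residuals are $\pm\epsilon a/R$, strictly inside the tube. The outer multipliers $\pm w/(2R)$ have absolute value below $\gamma$ and satisfy the KKT conditions. Thus $s=2$.

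For the inner examples alone, take multipliers $\pm\gamma$, $b=0$ and $w=2k\gamma a$. All residuals have absolute value $2\epsilon-2k\gamma a^2>\epsilon$, so all $2k$ examples are support vectors.

Finally, apply Lemma 3.5 to the line $y=2\epsilon x/a$ with $\epsilon_0=0$. Its bound is $\epsilon/(\gamma a^2)+2$, which tends to $2k+2$ as $2k\gamma a^2\to\epsilon$. Letting $k\to\infty$ shows that the coefficient is optimal. □

## 6 A numerical demonstration

Table 1 gives a planar training set that can be checked by hand. We use $\gamma=0.2$, the value in the experiments of [10].

**Table 1** A training set of 630 examples, arranged in pairs $(z,+1)$, $(-z,-1)$

| $z$ | Pairs | Margin in the full problem | Margin after deletion |
|---|---|---|---|
| $z_1=(0.1,-1)$ | 124 | $-0.020$ | $0.992$ |
| $z_2=(0.1,1)$ | 124 | $1.012$ | $0.992$ |
| $z_3=(0,1.87)$ | 67 | $0.96492$ | deleted |

The full problem has solution $w=0.4(124z_1+67z_3)=(4.96,0.516)$, $b=0$, with 382 support vectors. After the last row is deleted, the solution is $w=0.4(124z_1+124z_2)=(9.92,0)$, $b=0$, with 496. Removing 134 support vectors has raised their number by about 30%.

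## 7 Discussion

The mass inequalities do not use the dimension, so they hold for every kernel. In particular, no subproblem has more than $\frac43s$ examples of margin below $1$. The remaining support vectors lie exactly on the margin, and Theorem 5.1(a) shows that the additive term $n$ is needed for them.

The dual printed in [10] omits the equality constraint of (2), which amounts to penalizing the bias along with $w$. Lemmas 3.1 and 3.2 then apply to the lifted vectors, so $\delta\le\frac43s+n+1$ and Theorem 3.4 remain valid. The examples of Theorem 5.1(a) have $b=0$ and balanced multipliers, so their support vector counts are the same in that formulation.

Two limitations should be noted. The network instances have repeated points on the margin, so for them it matters that we count a sparsest dual solution. Also, the dimension is unbounded in Theorem 5.2, and it depends on $p$ and $\zeta$ in Theorem 5.3. We have not determined the approximability of $\delta$, or the best factor for random working sets with $p>\frac12$, in a fixed dimension $n\ge2$.

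## 8 Conclusions

We have obtained four results on the parameter that controls randomized SVM training. First, the combinatorial dimension is at most $\frac43s+n+1$, and its exact maximum is determined for all even $s\ge4$ and $n\ge2$. Second, improving the factor $\frac43$ by computation is NP-hard in unrestricted dimension. Third, for random working sets the sharp dimension-independent factor stays at $1$ up to half the data and then rises toward $\frac43$. Last, a sparse regression solution puts no bound on the combinatorial dimension, even on a line.
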